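# Uniformly exact confidence intervals for nonregular parameters of dynamic treatment regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first stage coefficients of $Q$-learning are nonregular when later treatments can be tied. The adaptive confidence interval of Laber, Lizotte, Qian, Pelham and Murphy has at least nominal asymptotic coverage, and it is proved to be exact only in the absence of ties. We show that coverage can converge to the nominal level uniformly over generative distributions, including ties and near ties, for any fixed number of stages and treatments. With discrete tailoring variables, a fixed sample size suffices, and the interval has root-$n$ length at every distribution. With general features, an interval of root-$n$ length that is exact under all local alternatives exists if and only if the directional derivative of the parameter solves a monic polynomial equation. This obstruction disappears if the sample size is randomized: an expected sample size of $(1+\varepsilon)n$ gives uniformly exact intervals of uniformly root-$n$ length. A heavier-tailed sample size even gives a regular, uniformly asymptotically normal estimator, and we determine the optimal tail exponent.

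## 1 Introduction

A dynamic treatment regime chooses a treatment at each stage of care from the information collected so far. $Q$-learning estimates such a regime by a backward sequence of regressions. The first stage coefficients determine which initial treatment is recommended, so they should be reported with confidence intervals.

These coefficients depend on maxima over later treatments. They are therefore generally not differentiable at distributions under which later treatments are tied with positive probability. At a point of nondifferentiability, no estimator based on a fixed sample size is regular and no one-sided confidence bound is locally exact (van der Vaart, 1991; Hirano and Porter, 2012). Laber et al. (2014) bootstrap upper and lower bounds on the estimation error. Their main result (Theorems 4.1 and 4.2 and Corollary 4.3 of the arXiv version) shows that the resulting adaptive confidence interval (ACI) has asymptotic coverage at least $1-\alpha$, with equality if there are no ties.

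Other methods give one of two guarantees. The first is exactness at a fixed distribution. Examples are $m$-out-of-$n$ resampling (Chakraborty et al., 2013), penalization (Song et al., 2015), the modified bootstrap of Fang and Santos (2019), and methods for the optimal value (Luedtke and van der Laan, 2016; Whitehouse et al., 2025). The second is uniform validity, with possible overcoverage near ties. Examples are projection and Bonferroni intervals (Robins, 2004; McCloskey, 2017). We know of no root-$n$ interval for these coefficients that is exact under every local alternative to a tie.

The purpose of this paper is to replace the coverage inequality by an equality that holds uniformly, and to determine when this can be done at the root-$n$ rate. We: (i) construct uniformly exact intervals at a fixed sample size when the tailoring variables are discrete; (ii) characterize the distributions at which a fixed sample size permits local exactness; (iii) obtain uniform exactness for arbitrary features with an arbitrarily small increase in expected sample size; and (iv) construct a regular estimator whose sample size has the optimal tail exponent.

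Several ideas come from earlier work. Generating similar tests by differential operators is due to Wijsman (1958), and the analytic theory of such tests to Linnik (1968). Similar tests for a zero product of two independent normal means appear in van Garderen and van Giersbergen (2020) and Miles and Chambaz (2021). Andrews (2012) showed that similarity for moment inequalities forces poor power, and Proposition 3.3 is an analog of his result. Inverting similar tests need not give bounded sets or intervals, and Section 3 supplies those properties.

The use of a random sample size to obtain exactness goes back to Stein (1945). Our telescoping constructions and tail lower bound follow the pattern of Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011; Holtz et al., 2011) and randomized debiasing (Rhee and Glynn, 2015).

Section 2 reviews $Q$-learning and reduces the problem to a Gaussian one. Section 3 treats fixed sample sizes and Section 4 treats randomized sample sizes. Section 5 discusses limitations and open problems. Proofs are in the Appendix.

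## 2 Review of $Q$-learning and nonregularity

### 2.1 $Q$-learning

We observe independent, identically distributed trajectories with $T$ stages. At stage $t$, a treatment $A_t$ is taken from a finite ordered set and an outcome $Y_t$ is recorded. The working model for the $Q$-function is $B_t(a)^\top\beta_t$, where $B_t(a)$ is a known feature vector of the history and the treatment $a$. The model need not be correct. Laber et al. take $T=2$, $a\in\{0,1\}$ and $B_t(a)=(H_{t,0}^\top,aH_{t,1}^\top)^\top$.

Write $B_t=B_t(A_t)$, $\Sigma_t=PB_tB_t^\top$, $V_t(b)=\max_aB_t(a)^\top b$ and $V_{T+1}=0$. Define
$$
\beta_t^*=\Sigma_t^{-1}PB_t\{Y_t+V_{t+1}(\beta_{t+1}^*)\},\qquad
g_t=B_t\{Y_t+V_{t+1}(\beta^*_{t+1})-B_t^\top\beta_t^*\}.
$$
The $Q$-learning estimator $\hat\beta$ replaces $P$ by the empirical measure $\mathbb P_n$. Stack the stages into $\beta^*,g\in\mathbb R^p$, and put
$$
\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_T),\qquad \Gamma=\Sigma^{-1}(Pgg^\top)\Sigma^{-1},\qquad \bar B=\max_{t,a}\|B_t(a)\|.
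$$
The target is $c^\top\beta_1^*$ for a fixed unit vector $c$. Let $e=(c^\top,0,\dots,0)^\top\in\mathbb R^p$ and fix $\alpha\in(0,1)$. Throughout, $\mathcal P$ is a class of distributions satisfying:

- **(A1)** $\sup_{\mathcal P}P\bar B^4<\infty$, and $\|g\|^2$ is uniformly integrable over $\mathcal P$.
- **(A2)** The eigenvalues of $\Sigma$ and $Pgg^\top$ are bounded away from zero over $\mathcal P$.

For a single distribution these are essentially the moment and rank conditions of Laber et al., with fourth moments required of all features. There is no margin condition. We call $P$ *regular* if, for each $t\ge2$, all maximizers of $B_t(a)^\top\beta_t^*$ almost surely have the same feature vector.

Following Laber et al., a *local alternative* to $P$ is a sequence $P_n$ such that
$$
\int\left[\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12v\,dP^{1/2}\right]^2\to0
$$
for some score $v$, and $P_n(\bar B^4+\|g\|^2)$ is bounded, with $g$ computed at $P$. Possibly randomized confidence sets $C_n$ are *locally exact at $P$* if their coverage of $c^\top\beta_1^*(P_n)$ tends to $1-\alpha$ along every local alternative. They are *uniformly exact* if
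$$
\sup_{P\in\mathcal P}\left|\Pr\nolimits_P\{c^\top\beta_1^*(P)\in C_n\}-(1-\alpha)\right|\to0 .
$$
We write $|C_n|$ for Lebesgue measure and $Z$ for a standard normal vector.

Let $\mathcal A_t^*$ be the set of maximizers of $B_t(a)^\top\beta_t^*$. The *directional derivative* of the target is the function $f(\mu)=c^\top d_1$ on $\mathbb R^p$, where
$$
d_T=\mu_T,\qquad d_t=\mu_t+\Sigma_t^{-1}PB_t\max_{a\in\mathcal A^*_{t+1}}B_{t+1}(a)^\top d_{t+1}.\tag{1}
$$
It is Lipschitz and positively homogeneous, and $f(\mu+ue)=f(\mu)+u$. It is linear if $P$ is regular.

### 2.2 A pilot sample

Fix $\lambda_n\to\infty$ with $\lambda_n/\sqrt n\to0$. The first $\lceil n/\lambda_n\rceil$ trajectories form the *pilot*. Let $\tilde{\mathbb P}$ be its empirical measure, and let $\tilde\beta,\tilde\Sigma_t,\tilde\Gamma$ be the corresponding plug-in estimators. If a sample matrix is singular, which has vanishing probability, the procedures below may return any output. Define
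$$
\mathfrak B=\{b:\|b-\tilde\beta\|\le\lambda_n/\sqrt n\},\qquad
\vartheta(b)_t=\sqrt n\,\{b_t-\tilde\Sigma_t^{-1}\tilde{\mathbb P}B_tV_{t+1}(b_{t+1})\}.
$$

A *menu* $\mathcal S$ assigns a nonempty set of treatments to each history at each stage $t\ge2$. Let $F_{\mathcal S}(\mu)$ be the vector $d_1$ in (1), computed with $(\tilde\Sigma_t,\tilde{\mathbb P},\mathcal S)$ in place of $(\Sigma_t,P,\mathcal A^*)$. Backward induction gives
$$
F_{\mathcal S}(\vartheta(b))=\sqrt n\,b_1\quad\text{if }\mathcal S\text{ always contains a maximizer of }B_t(a)^\top b_t.\tag{2}
$$
It also shows that $F_{\mathcal S}$ is $\kappa^T$-Lipschitz, where $\kappa=1+\sum_{t<T}\|\tilde\Sigma_t^{-1}\|\,\tilde{\mathbb P}\bar B^2$.

Put $\theta=\vartheta(\beta^*)$ and $\delta_j=4^{-j}$. Let $\hat\beta^{[j]}$ be the $Q$-learning estimator from the first $4^jn$ trajectories, and let $x_j=\vartheta(\hat\beta^{[j]})$.

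**Lemma 2.1.** *Assume (A1)–(A2) and fix $j\ge0$. Along any sequence in $\mathcal P$, and along any local alternative:*

1. *$\beta^*$ and $\hat\beta^{[j]}$ lie in $\mathfrak B$ with probability tending to one, and $\kappa$, $\tilde\Gamma$, $\tilde\Gamma^{-1}$ are $O_P(1)$.*
2. *Given the pilot, the law of $x_j-\theta$ is within $o_P(1)$ of $N(0,\delta_j\tilde\Gamma)$ in bounded Lipschitz distance.*

## 3 Confidence intervals with a fixed sample size

### 3.1 An exact interval

We begin with discrete tailoring variables.

- **(A3)** For $t\ge2$, the array of contrasts $(B_t(a)-B_t(a'))_{a,a'}$ takes values in a fixed finite set.

Main effects and all first stage features may be continuous. Condition (A3) holds in the simulation models and the ADHD analysis of Laber et al.

Under (A3), finitely many regimes map contrasts to treatments. Retain those that maximize $B_t(a)^\top b_t$, at all $t\ge2$ and all contrast values, for some $b\in\mathfrak B$. Each retained regime is a menu of singletons, so $c^\top F_{\mathcal S}$ is linear. Let $\ell_1,\dots,\ell_k$ be the distinct coefficient vectors obtained, and set
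$$
\tilde s^2=\max_i\ell_i^\top\tilde\Gamma\ell_i,\qquad X_i=\ell_i^\top x_0/\tilde s,\qquad W_{ij}=\ell_i^\top\tilde\Gamma\ell_j/\tilde s^2 .
$$
The vector $X$ is approximately normal with covariance $W$. By (2), one of its means is the rescaled target. We do not know which one, so we construct a single interval that is exact for each of them.

Fix a smooth nondecreasing function $\omega$ with $\omega(x)=x$ on $[0,\frac12]$ and $\omega=1$ on $[1,\infty)$. Let $R\ge1$ be a sufficiently large constant depending only on $k$ and $\alpha$. For $y\in\mathbb R^k$ put
$$
\mathcal E(y)=\sum_i\exp(R-y_i),\qquad \chi=1-\omega\circ\mathcal E,\qquad D_i=\sum_jW_{ij}\,\partial/\partial y_j .
$$
For $A\subset\{1,\dots,k\}$, let $D_A=\prod_{i\in A}D_i$ and
$$
M_A(y)=\int_{[0,\infty)^A}\exp(-t^\top y-t^\top Wt/2)\,dt,\qquad M_\emptyset=1,
$$
where the coordinates of $t$ outside $A$ are zero. Define
$$
r(y;W)=\sum_A(-1)^{|A|}\,D_A\chi(y)\,M_A(y),\tag{3}
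$$
which is zero unless every $y_i\ge R$. For a diagonal sign matrix $\sigma$, let $r_\sigma(y)=r(\sigma y;\sigma W\sigma)$. The two acceptance functions are
$$
\varphi^{\rm int}=(1-\alpha)(1-r_I-r_{-I}),\qquad \varphi^{\rm set}=(1-\alpha)\Big(1-\sum_\sigma r_\sigma\Big).
$$

We next turn an acceptance function into an interval. Call $\varphi:\mathbb R\to[0,\infty)$ *admissible* if it is continuous, vanishes at $\pm\infty$, and has total variation in $(0,2]$. Let $G(u)$ be the fraction of that variation lying in $(-\infty,u]$. For an independent uniform variable $U$ on $(0,1)$, define
$$
\mathcal I(\varphi)=\{u:|G(u)-U|\le\varphi(u)/2\}.
$$
Since $dG\ge|d\varphi|/2$, both $G+\varphi/2$ and $G-\varphi/2$ are continuous distribution functions. Thus $\mathcal I(\varphi)$ is a nonempty compact interval, and
$$
\Pr\{u\in\mathcal I(\varphi)\}=\varphi(u),\qquad \mathbb E|\mathcal I(\varphi)|=\int\varphi.\tag{4}
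$$

For $k\ge2$ the proposed interval and set are
$$
I_n=\frac{\tilde s}{\sqrt n}\,\mathcal I\big(u\mapsto\varphi^{\rm int}(X-u\mathbf 1)\big),\qquad
C_n=\frac{\tilde s}{\sqrt n}\,\{u:U\le\varphi^{\rm set}(X-u\mathbf 1)\}.
$$
For $k=1$, both are the Wald interval $\tilde s(X_1\pm z_{1-\alpha/2})/\sqrt n$.

### 3.2 Theoretical results

**Theorem 3.1 (Uniform exactness).** *Assume (A1)–(A3). Then:*

1. *$I_n$ and $C_n$ are uniformly exact.*
2. *$\sqrt n\,|C_n|=O_P(1)$ and $\sqrt n\,|I_n|=O_P(\lambda_n)$, uniformly over $\mathcal P$.*
3. *$\sqrt n\,|I_n|=O_P(1)$ at every $P\in\mathcal P$ and along every local alternative in $\mathcal P$.*
4. *If $P$ is regular, then with probability tending to one both equal a Wald interval centered at $c^\top\hat\beta_1$.*

The next result determines how far discreteness can be relaxed. Call $f$ *integral* if there are $k\ge1$ and polynomials $a_1,\dots,a_k$ on $\mathbb R^p$ with
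$$
f^k+a_1f^{k-1}+\dots+a_k\equiv0 .
$$

**Theorem 3.2 (Characterization).** *Let $P$ satisfy (A1)–(A2), and allow procedures to depend on $P$. With a fixed sample size, the following are equivalent:*

1. *There are intervals that are locally exact at $P$ and have length $O_P(n^{-1/2})$ along every local alternative.*
2. *There are sets that are locally exact at $P$ and have measure $O_P(n^{-1/2})$ under $P$.*
3. *The directional derivative $f$ is integral.*

The condition under which the ACI is proved exact makes $f$ linear, which is the case $k=1$. A function with finitely many linear pieces $\ell_i^\top\mu$ is integral, because $\prod_i(f-\ell_i^\top\mu)=0$.

Continuous features can fall on either side. In the two-stage model, let $\beta_{2,1}^*=0$, let $H_{2,1}$ be independent of $B_1$, and suppose $c^\top\Sigma_1^{-1}PB_1\ne0$. Then $f$ is a linear function plus a nonzero multiple of $P[H_{2,1}^\top s]_+$, where $s$ is a block of $\mu$.

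- If $H_{2,1}$ is centered normal, this term is the square root of a quadratic form, so $f$ is integral.
- If $H_{2,1}=(1,Z)^\top$ with $Z$ standard normal, its restriction to $s=(x,1)$ is $x\Phi(x)+\Phi'(x)$. This function is positive and decays faster than every power as $x\to-\infty$. It therefore solves no polynomial equation, and $f$ is not integral.

Thus Theorem 3.1 fails without (A3). Its factor $\lambda_n$ may grow arbitrarily slowly, but it cannot be removed.

**Proposition 3.3.** *Let $P$ satisfy (A1)–(A3), let $f$ be nonlinear, and let $\alpha<1/2$. For any intervals $I_n$ that are locally exact at $P$ and any $M<\infty$, there is a local alternative along which*
$$\liminf_n\Pr(\sqrt n\,|I_n|\ge M)\ge1-2\alpha.$$

## 4 Confidence intervals with a randomized sample size

We now drop (A3). Let $\tilde{\mathcal A}$ be the menu of treatments that maximize $B_t(a)^\top b_t$ for some $b\in\mathfrak B$, and write $F=F_{\tilde{\mathcal A}}$. By (2), $F(\theta)=\sqrt n\beta_1^*$ whenever $\beta^*\in\mathfrak B$. Both procedures below draw a level $j\ge0$ and use $N=4^jn$ trajectories.

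### 4.1 An exact interval for arbitrary features

Fix $\varepsilon\in(0,1)$ and an integer $q\ge2$. Put $w_{-1}=0$ and $w_j=1-\varepsilon4^{-q(j+1)}$ for $j\ge0$. Draw level $j$ with probability $w_j-w_{j-1}$, independently of the data.

Set
$$L=\kappa^T\|\tilde\Gamma\|^{1/2},\qquad \tilde f(y)=c^\top F(\tilde\Gamma^{1/2}y)/L,\qquad \tilde e=L\tilde\Gamma^{-1/2}e.$$
Then $\tilde f$ is 1-Lipschitz and $\tilde f(y-u\tilde e)=\tilde f(y)-u$. Let $\gamma(u)=\min\{1,\exp(1-|u|)\}$, and let $\zeta$ be a smooth probability density supported in the unit ball of $\mathbb R^p$. For a sufficiently large constant $R=R(p,q,\varepsilon,\alpha)$, define
$$
\Psi(y)=\int\gamma\{\tilde f(y+Rz)/R\}\,\zeta(z)\,dz .
$$
Write $\mathcal H_\delta h(y)=\mathbb Eh(y+\sqrt\delta Z)$ and $\mathcal H_\delta^-=\sum_{i<q}(-\delta\Delta/2)^i/i!$, where $\Delta$ is the Laplacian. With $\Psi_j=\mathcal H^-_{\delta_j}\Psi$, let
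$$
\varphi_j=(1-\alpha)\,\frac{w_j\Psi_j-w_{j-1}\mathcal H_{\delta_{j-1}-\delta_j}\Psi_{j-1}}{w_j-w_{j-1}},\tag{5}
$$
where the second term is absent for $j=0$. At level $j$ we report
$$
I_n'=\frac L{\sqrt n}\,\mathcal I\big(u\mapsto\varphi_j(\tilde\Gamma^{-1/2}x_j-u\tilde e)\big).
$$

**Theorem 4.1.** *Assume (A1)–(A2). Then:*

1. *$I_n'$ is uniformly exact, and locally exact at every $P\in\mathcal P$.*
2. *$\sqrt n\,|I_n'|=O_P(1)$ uniformly over $\mathcal P$.*
3. *$\Pr(N>tn)\le\varepsilon t^{-q}$ for all $t\ge1$. In particular, $\mathbb EN\le(1+\varepsilon)n$.*

Both obstructions of Section 3 are therefore removed by enlarging the trial with probability at most $\varepsilon$.

### 4.2 A regular estimator

Theorem 4.1 controls the sum of the two tail errors. We now make the whole estimation error asymptotically pivotal.

Let $\tilde a_t$ be the first element of $\tilde{\mathcal A}_t$, and let $J$ be the matrix of the linear map $F_{\{\tilde a\}}$. We measure the nonlinearity of $F$ by
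$$
\eta=\frac1n+T\kappa^T\|\tilde\Gamma\|^{1/2}\sum_{t<T}\|\tilde\Sigma_t^{-1}\|\,
\tilde{\mathbb P}\Big(\|B_t\|\max_{a\in\tilde{\mathcal A}_{t+1}}\|B_{t+1}(a)-B_{t+1}(\tilde a_{t+1})\|\Big).
$$
Put $m_{-1}=0$ and $S_0=(\eta+\eta^2)I$. For $j\ge0$ define
$$
a_j=\Big\{\frac{\eta(\delta_j-\delta_{j+1})}{1+\eta}\Big\}^{1/2},\qquad
m_j=\prod_{i\ge j}\Big(\frac{1-a_i}{1+a_i}\Big)^{p/2},\qquad
S_{j+1}=(1+a_j)S_j+\frac{\delta_j-\delta_{j+1}}{1-a_j}\,J\tilde\Gamma J^\top,
$$
and let $S=\lim_jS_j$. Write $\phi(\cdot\,;S)$ for the $N(0,S)$ density, and set
$$
k_j(y\mid x)=m_j\,\phi\big(y-F(x);S_j\big)-m_{j-1}\,\mathbb E_Z\,\phi\big(y-F(x+\sqrt{\delta_{j-1}-\delta_j}\,\tilde\Gamma^{1/2}Z);S_{j-1}\big).\tag{6}
$$
The Appendix shows that $k_j\ge0$. After observing the pilot, draw level $j$ with probability $m_j-m_{j-1}$. Then draw $\sqrt n\,\check\beta_1$ from the density $k_j(\cdot\mid x_j)/(m_j-m_{j-1})$.

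**Theorem 4.2.** *Assume (A1)–(A2). Then:*

1. *Uniformly over $\mathcal P$, $S$ and $S^{-1}$ are $O_P(1)$ and $\sqrt n\,S^{-1/2}(\check\beta_1-\beta_1^*)\leadsto N(0,I)$. The associated Wald ellipsoids, intervals and one-sided bounds are uniformly exact.*
2. *$\check\beta_1$ is regular at every $P\in\mathcal P$: the vector $\sqrt n\{\check\beta_1-\beta_1^*(P_n)\}$ has the same centered normal limit along all local alternatives.*
3. *If $P$ is regular, then $\Pr(N=n)\to1$ and $\sqrt n(\check\beta_1-\hat\beta_1)=o_P(1)$.*
4. *$\Pr(N>tn)\le16p/\sqrt t$ for all $n$, all $P$ and all $t\ge1$.*

The exponent in part 4 is optimal, even among fully sequential designs. Let $P_{n,\mu}$, $\mu\in\mathbb R^p$, be the local alternatives with bounded scores constructed in Appendix A.1.

**Theorem 4.3.** *Let $P$ satisfy (A1)–(A2), with $f$ nonlinear. Suppose that an estimator of $c^\top\beta_1^*$, computed at a possibly randomized stopping time $N$, is regular at $P$. Then*
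$$
\limsup_{t\to\infty}\ \sqrt t\,\sup_{\|\mu\|\le1}\ \limsup_{n\to\infty}\Pr\nolimits_{P_{n,\mu}}(N>tn)>0 .
$$

In particular, regular estimation makes $\mathbb EN/n$ unbounded near such a $P$. By Theorem 4.1, exact two-sided coverage does not.

## 5 Summary and open problems

The coverage inequality of Laber et al. can be replaced by a uniform equality at the root-$n$ rate. A fixed sample size suffices for discrete tailoring variables, and Theorem 3.2 identifies exactly when it suffices locally. A slightly randomized sample size suffices for arbitrary features.

These results have limits. All the procedures use auxiliary randomization, and the guarantees of Section 4 are not conditional on $N$. We have not optimized the constants or run simulations, and we do not claim that the intervals are shorter than the ACI at ties.

Two problems remain open. One is to find the shortest uniformly exact interval. The other is to decide whether a single fixed-sample procedure can be locally exact, with root-$n$ length, at every distribution whose derivative is integral.

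## A Appendix: Proofs

The letter $K$ denotes a constant that may change from line to line. We prove uniform statements along an arbitrary sequence in $\mathcal P$.

### A.1 Results for Section 2

**Lemma A.1.** *Along a local alternative with score $v$, put $\mu=\Sigma^{-1}Pgv$ and $\xi_n=\sqrt n\,\Sigma^{-1}\mathbb P_ng$, with $\Sigma$ and $g$ computed at $P$. Then $\xi_n\leadsto N(\mu,\Gamma)$, and $\sqrt n\{\beta_t^*(P_n)-\beta_t^*(P)\}$ converges to the vector $d_t$ in (1).*

*Proof.* We use Theorem 3.10.12 of van der Vaart and Wellner (1996). Along such a sequence, if $Ph^2<\infty$ and $P_nh^2$ is bounded, then
$$\sqrt n(P_n-P)h\to Phv,\qquad \sqrt n(\mathbb P_n-P_n)h\leadsto N(0,\operatorname{Var}_Ph).$$
This gives the first claim. With $\beta_{t,n}=\beta_t^*(P_n)$,
$$
\sqrt n(\beta_{t,n}-\beta_t^*)=(P_nB_tB_t^\top)^{-1}\Big[\sqrt nP_ng_t+P_nB_t\sqrt n\{V_{t+1}(\beta_{t+1,n})-V_{t+1}(\beta_{t+1}^*)\}\Big].
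$$
Suppose the second claim holds at stage $t+1$. The last integrand is then bounded by $K\bar B^2$ and converges pointwise to the integrand in (1). Since $P_n\to P$ in total variation and $P_n\bar B^4$ is bounded, the claim follows at stage $t$. ∎

*Proof of Lemma 2.1.* For the pilot or the full sample, with empirical measure $\mathbb P$,
$$
\hat\beta_t-\beta_t^*=\hat\Sigma_t^{-1}\mathbb Pg_t+\hat\Sigma_t^{-1}\mathbb PB_t\{V_{t+1}(\hat\beta_{t+1})-V_{t+1}(\beta^*_{t+1})\}.\tag{7}
$$
By Chebyshev's inequality, $\hat\Sigma_t-\Sigma_t=o_P(1)$ and $\mathbb P\bar B^2=O_P(1)$. Since $V_t$ is $\bar B$-Lipschitz, backward induction gives
$$\hat\beta^{[j]}-\beta^*=O_P(n^{-1/2}),\qquad \tilde\beta-\beta^*=O_P\big(\sqrt{\lambda_n/n}\big).$$
Replacing $\beta^*$ by $\tilde\beta$ changes $g$ by at most $K\bar B^2\|\tilde\beta-\beta^*\|$. The weak law for uniformly integrable arrays then gives $\tilde\Gamma-\Gamma=o_P(1)$. This proves part 1.

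Let $h_z=\sqrt nB_t\{V_{t+1}(\beta_{t+1}^*+z/\sqrt n)-V_{t+1}(\beta^*_{t+1})\}$. Then $h_0=0$ and $\|h_z-h_{z'}\|\le\bar B^2\|z-z'\|$. Chebyshev's inequality on a finite net shows that both empirical means of $h_z$ equal $Ph_z+o_P(1)$, uniformly over bounded $z$. The last term of (7) therefore cancels against the pilot term in $\vartheta$, leaving
$$
x_j-\theta=\sqrt n\,\Sigma^{-1}\mathbb P_{4^jn}\,g+o_P(1).
$$
The pilot contributes variance $O(1/\lambda_n)$ to this sum. The remainder is independent of the pilot and satisfies Lindeberg's condition. This proves part 2.

Along a local alternative, Lemma A.1 shows that $g$ at $P_n$ differs from $g$ at $P$ by $O(n^{-1/2})\bar B^2$. The same proof applies, using the central limit theorem quoted above and contiguity for $\tilde\Gamma$. ∎

For the lower bounds, choose a bounded mean-zero $\mathbb R^p$-valued function $v$ with $\Sigma^{-1}Pgv^\top=I$. By (A2), it can be obtained by truncating $g$, centering, and multiplying by a matrix. Define
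$$dP_{n,\mu}=(1+\mu^\top v/\sqrt n)\,dP.$$
This family is locally asymptotically normal with nonsingular information $\Lambda=Pvv^\top$. If $\mu_n\to\mu$, then $P_{n,\mu_n}$ is a local alternative whose parameter in Lemma A.1 is $\mu$.

**Lemma A.2.** *Let $\psi_n\in[0,1]$ be possibly randomized functions of the first $4^jn$ trajectories. Every subsequence has a further subsequence, and a measurable $\psi:\mathbb R^p\to[0,1]$, such that*
$$
\mathbb E_{P_{n,\mu_n}}\psi_n\to A(\mu):=\mathbb E\,\psi(\mu+2^{-j}\Lambda^{-1/2}Z)\quad\text{whenever }\mu_n\to\mu .
$$
*The function $A$ is entire.*

*Proof.* On bounded sets of $\mu$, the total variation distance between the product measures is at most $K\|\mu-\mu'\|$. By the Arzelà–Ascoli theorem, a subsequence of the expectations converges locally uniformly. A pointwise limit of power functions in a locally asymptotically normal family is a power function of the limiting Gaussian experiment (van der Vaart, 1998, Theorem 15.1). The Gaussian convolution of a bounded function is entire. ∎

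### A.2 Proof of theorems in Section 3

Let $Y\sim N(\mu,W)$, with $W$ possibly singular. The operators $\mathcal D_i=y_i-\sum_jW_{ij}\partial_j$ commute because $W$ is symmetric. Gaussian integration by parts gives $\mathbb E\,\mathcal D_ih(Y)=\mu_i\mathbb Eh(Y)$. Hence, for every polynomial $Q$,
$$
\mathbb E\,\{Q(\mathcal D)h\}(Y)=Q(\mu)\,\mathbb Eh(Y)\tag{8}
$$
whenever $h$ is smooth and all its derivatives grow at most polynomially.

**Lemma A.3.** *Suppose $\max_iW_{ii}\le1$ and $R$ is sufficiently large in terms of $k$ and $\alpha$. Then:*

1. *$\varphi^{\rm int}$ and $\varphi^{\rm set}$ take values in $[0,1]$ and are Lipschitz, uniformly in $W$.*
2. *Both have mean $1-\alpha$ under $N(\mu,W)$ whenever some $\mu_i=0$.*
3. *For each $x$, the function $u\mapsto\varphi^{\rm int}(x-u\mathbf 1)$ is admissible, and*
$$
\int\varphi^{\rm int}(x-u\mathbf 1)\,du\le\max_ix_i-\min_ix_i+2R+6k,\qquad
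\int\varphi^{\rm set}(x-u\mathbf 1)\,du\le2kR+6k .
$$

*Proof.* Let $y>0$ and $i\in A$. The operator $\mathcal D_i$ multiplies the integrand of $M_A$ by $y_i+(Wt)_i$, which is the same as applying $-\partial/\partial t_i$. Thus $\mathcal D_iM_A=M_{A\setminus\{i\}}$. Also $\mathcal D_i(hM)=h\,\mathcal D_iM-(D_ih)M$. Applying these identities once for each $i$ shows that (3) equals
$$
r=\mathcal D_1\cdots\mathcal D_k\big(\chi M_{\{1,\dots,k\}}\big).
$$
By (8), $r$ has mean zero when $\prod_i\mu_i=0$, and so does every $r_\sigma$. This proves part 2.

On $\{\mathcal E\le1\}$ every $y_i\ge R$. There, for nonempty $A$, the function $M_A$ and its first partial derivatives are bounded by $1/R$. Every partial derivative of $\mathcal E$ is bounded by $\mathcal E$, so the derivatives of $\chi$ of orders $1,\dots,k+1$ are bounded by $K\mathcal E$. Consequently
$$
|r-\chi|+\|\nabla(r-\chi)\|\le(K/R)\,\mathcal E\,1_{\mathcal E\le1},\tag{9}
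$$
with $K$ depending only on $k$.

Since $x/2\le\omega(x)\le2x$ on $[0,1]$, for large $R$ we obtain
$$
0\le1-r\le\min(1+K/R,\ 3\mathcal E).
$$
The functions $r_\sigma$ are supported in different orthants, so part 1 follows.

Along the line $x-u\mathbf 1$, the function $1-\chi(y)-\chi(-y)$ rises from zero to one and then falls to zero. Moreover $\int\mathcal E1_{\mathcal E\le1}\,du=1$. By (9), the total variation of $\varphi^{\rm int}$ along this line is at most $(1-\alpha)(2+K/R)$, which is at most 2 for large $R$.

Finally, $\varphi^{\rm set}(x-u\mathbf 1)\le3\sum_i\exp(R-|x_i-u|)$ when $u$ is at distance at least $R$ from every $x_i$. The same bound holds for $\varphi^{\rm int}$ outside $[\min_i x_i-R,\max_i x_i+R]$. Integrating gives part 3. ∎

*Proof of Theorem 3.1.* The number $k$ is bounded by (A3). Each $\ell_i$ has first block $c$ and norm at most $\kappa^T$, so $\tilde s$ and $1/\tilde s$ are $O_P(1)$.

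If $\beta^*\in\mathfrak B$, a regime that is optimal for $\beta^*$ is retained. By (2), $u^*=\sqrt n\,c^\top\beta_1^*/\tilde s$ then equals $\ell_i^\top\theta/\tilde s$ for some $i$. For $k\ge2$, the coverage probability given the pilot is the conditional mean of $\varphi(X-u^*\mathbf 1)$, where $\varphi$ is the relevant acceptance function. Lemmas 2.1 and A.3 show that this is $1-\alpha+o_P(1)$. For $k=1$ the same conclusion follows from Lemma 2.1 alone. Taking expectations proves part 1.

If regime $i$ is optimal for $b$, then (2) gives
$$
\tilde sX_i=\sqrt n\,c^\top b_1+\ell_i^\top\{\vartheta(\hat\beta)-\vartheta(b)\}.\tag{10}
$$
Each retained regime has such a $b$ in $\mathfrak B$, so $\max_iX_i-\min_iX_i=O_P(\lambda_n)$. Part 2 follows from (4), Lemma A.3 and Markov's inequality.

At $P$ and along its local alternatives, $\mathfrak B$ shrinks to $\beta^*(P)$. There are finitely many contrast values. Hence, with probability tending to one, every retained regime is optimal for $\beta^*(P)$. Taking $b=\beta^*(P)$ in (10) shows that the range of $X$ is $O_P(1)$, which proves part 3.

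If $P$ is regular, these regimes select the same feature vectors throughout the pilot. Then $k=1$, and $\tilde sX_1=\sqrt n\,c^\top\hat\beta_1$ whenever $\hat\beta\in\mathfrak B$. This proves part 4. ∎

**Lemma A.4.** *The function $f$ is integral if and only if some homogeneous polynomial $Q$ with $Q(e)\ne0$ vanishes on the cone $\{f=0\}$.*

*Proof.* Given $Q$, the identity $Q(\mu-f(\mu)e)=0$ is a polynomial equation for $f$ with leading coefficient $\pm Q(e)$.

Conversely, suppose $f$ is integral. Substitute $t\mu$, $t>0$, into its equation and extract the coefficient of $t^k$. This shows that each $a_i$ may be taken homogeneous of degree $i$. Put $a_0=1$ and $s=\mu-(e^\top\mu)e$. On $\{f=0\}$ we have $f(s)=-e^\top\mu$. Therefore
$$Q(\mu)=\sum_{i=0}^ka_i(s)(-e^\top\mu)^{k-i}$$
vanishes on this cone, and $Q(e)=(-1)^k$. ∎

*Proof of Theorem 3.2.* Clearly 1 implies 2.

**2 implies 3.** Let $C_n$ be locally exact and fix $u\in\mathbb R$. Apply Lemma A.2, with $j=0$, to the indicator that $C_n$ contains $c^\top\beta_1^*(P)+u/\sqrt n$. Let $A_u$ be a subsequential limit.

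Suppose $f(\mu)=u$. We have $f(\mu\pm te)=u\pm t$, and the target is continuous in $\mu$ for each large $n$. Lemma A.1 and the intermediate value theorem give $\mu_n\to\mu$ with
$$c^\top\beta_1^*(P_{n,\mu_n})=c^\top\beta_1^*(P)+u/\sqrt n.$$
Local exactness therefore yields
$$
A_u=1-\alpha\quad\text{on }\{f=u\}=ue+\{f=0\}.\tag{11}
$$

Expand $A_u(ue+\mu)-(1-\alpha)=\sum_iQ_i(\mu)$ in homogeneous polynomials. The series converges everywhere. Since $\{f=0\}$ is a cone, each $Q_i$ vanishes on it. If $f$ is not integral, Lemma A.4 forces $Q_i(e)=0$ for every $i$. Taking $\mu=-ue$ gives $A_u(0)=1-\alpha$.

Thus, under $P$, every point $c^\top\beta_1^*+u/\sqrt n$ is covered with limiting probability $1-\alpha$. For any $M$, the covered fraction of $\{|u|\le M\}$ then has limiting mean $1-\alpha$. It follows that
$$
\liminf_n\Pr\nolimits_P\{\sqrt n\,|C_n|\ge(1-\alpha)M\}\ge(1-\alpha)/2 .
$$
Since $M$ is arbitrary, this contradicts 2.

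**3 implies 1.** Take $Q$ from Lemma A.4, of degree $k$, scaled so that $Q(e)=1$. Write $y=te+s$ with $s\perp e$. Choose $L_0\ge1$ such that $|Q(y)|\ge|t|^k/2$ whenever $|t|\ge L_0\|s\|$. For $R\ge1$, define
$$
\rho=(R^2+\|s\|^2)^{1/2},\qquad \chi=1-\omega(L_0\rho/|t|),\qquad h=\chi/Q,\qquad r=Q(\mathcal D)h,
$$
where $\mathcal D$ is formed with $W=\Gamma$. The functions $\chi$, $h$ and $r$ are taken to be zero outside $\{|t|\ge L_0\rho\}$, and they are smooth.

On that region, $\|y\|\le2|t|$ and $|t|\ge R$. Each derivative of positive order of $\chi$ is $O(|t|^{-1})$, and each such derivative of $1/Q$ is $O(|t|^{-k-1})$. The constants do not depend on $R$. Hence $h=O(|t|^{-k})$, and its derivatives of positive order are $O(|t|^{-k-1})$.

The differential operator $Q(\mathcal D)-Q(y)$ has polynomial coefficients of degree at most $k-1$. Therefore
$$
|r-\chi|\le K/|t|,\qquad|\partial_t(r-\chi)|\le K/t^2 .\tag{12}
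$$
Put $\varphi=(1-\alpha)(1-r)$. On the same region $1-\chi\ge R/(2|t|)$, so $\varphi\ge0$ for large $R$. Along each line parallel to $e$, $\varphi$ tends to zero in both directions and has total variation at most $(1-\alpha)(2+2K/R)$. For large $R$, its restriction to each such line is admissible.

With $\xi_n$ as in Lemma A.1, use the interval
$$
c^\top\beta_1^*(P)+n^{-1/2}\,\mathcal I\big(u\mapsto\varphi(\xi_n-ue)\big).
$$
By (4) and Lemma A.1, its coverage converges to $\mathbb E\varphi(Y)$, where $Y\sim N(\mu-f(\mu)e,\Gamma)$. The mean of $Y$ lies in $\{f=0\}$, so (8) gives $\mathbb E\varphi(Y)=1-\alpha$.

By (12), the variation of $\varphi$ over $\{|t|\ge M\}$ is at most $K\rho/M$, while its total variation is at least $2(1-\alpha)$. Given $\xi_n$, the rescaled interval therefore lies within $M$ of $e^\top\xi_n$ with probability at least $1-K(R+\|\xi_n\|)/M$. Since $\xi_n$ is tight, the length is $O_P(n^{-1/2})$. ∎

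*Proof of Proposition 3.3.* Under (A3), $f$ is continuous with finitely many linear pieces. Being nonlinear, it agrees with two distinct forms $\ell_1^\top\mu$ and $\ell_2^\top\mu$ on nonempty open sets. These sets may be taken invariant under translation by $e$.

By (11), $A_u=1-\alpha$ on a relatively open subset of the hyperplane $\{\ell_i^\top\mu=u\}$. Analyticity extends this to the whole hyperplane. Thus, under $P_{n,\mu}$, each of the two points $c^\top\beta_1^*(P)+\ell_i^\top\mu/\sqrt n$ is covered with limiting probability $1-\alpha$. Both are covered with probability at least $1-2\alpha-o(1)$. Choose $\mu$ with $|(\ell_1-\ell_2)^\top\mu|\ge M$. ∎

### A.3 Proof of theorems in Section 4

*Proof of Theorem 4.1.* If $4^j\le t<4^{j+1}$, then $\Pr(N>tn)=1-w_j\le\varepsilon t^{-q}$. Integrating over $t\ge1$ proves part 3.

We next show that (5) defines admissible functions. Put $\gamma_R=\gamma(\tilde f/R)$, with $R\ge1$. Write $[h]$ for the smallest constant $C$ such that
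$$|h|\le C\gamma_R,\qquad \|\nabla h\|\le C\gamma_R,\qquad |\tilde e^\top\nabla h|\le C\gamma_R/R .$$
Both $\log\gamma$ and $\tilde f$ are 1-Lipschitz. It follows that $\Psi\ge\gamma_R/3$, and that $[\mathcal H_\delta h]\le K[h]$ for $\delta\le1$.

In differentiating $\Psi$, put ordinary derivatives on $\zeta$ and the derivative along $\tilde e$ on $\gamma$. Since $|\gamma'|\le\gamma$ almost everywhere, this gives
$$
[\Delta^i\Psi]\le KR^{-2i},\qquad0\le i\le q,
$$
where $K$ depends only on $p$ and $q$. In particular, $[\Psi_j-\Psi]\le KR^{-2}$.

For $0\le\delta'\le\delta\le1$, the heat equation gives
$$
\frac{d}{d\delta}\,\mathcal H_{\delta-\delta'}\mathcal H_\delta^-\Psi=\frac{(-\delta)^{q-1}}{(q-1)!}\,\mathcal H_{\delta-\delta'}(\Delta/2)^q\Psi .
$$
Integrating,
$$
[\mathcal H_{\delta-\delta'}\mathcal H_\delta^-\Psi-\mathcal H^-_{\delta'}\Psi]\le K\delta^qR^{-2q}.\tag{13}
$$
For $j\ge1$ we have $w_j-w_{j-1}\ge\frac34\varepsilon\delta_j^q$, and
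$$
\frac{\varphi_j}{1-\alpha}=\Psi_j+\frac{w_{j-1}}{w_j-w_{j-1}}\big(\Psi_j-\mathcal H_{\delta_{j-1}-\delta_j}\Psi_{j-1}\big).
$$
Therefore $[\varphi_j/(1-\alpha)-\Psi]\le K/(\varepsilon R^2)$ for every $j\ge0$.

Along a line $y-u\tilde e$, the function $\Psi$ is an average of translates of $\gamma(u/R)$. Its total variation is at most 2 and its integral is $4R$. For large $R$, each $\varphi_j$ is consequently admissible along every such line, with integral at most $5R$. By (4), the expected length of $I_n'$ given the data is at most $5RL/\sqrt n$. This proves part 2.

Suppose $\beta^*\in\mathfrak B$. Let $u^*=\sqrt n\,c^\top\beta_1^*/L$ and $\mu=\tilde\Gamma^{-1/2}\theta-u^*\tilde e$. Then $\tilde f(\mu)=0$, and hence $\Psi(\mu)=1$. The functions $\varphi_j$ are uniformly bounded and Lipschitz. By Lemma 2.1, levels $0,\dots,l$ contribute to the coverage probability, given the pilot,
$$
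\sum_{j\le l}(w_j-w_{j-1})\mathcal H_{\delta_j}\varphi_j(\mu)+o_P(1)
=(1-\alpha)\,w_l\,\mathcal H_{\delta_l}\Psi_l(\mu)+o_P(1),
$$
because the sum telescopes. By (13) with $\delta'=0$, $|\mathcal H_{\delta_l}\Psi_l(\mu)-1|\le K\delta_l^q$. The remaining levels contribute at most $1-w_l$. Letting $n\to\infty$ and then $l\to\infty$ proves part 1. ∎

**Lemma A.5.** *The function $k_j$ in (6) is nonnegative and integrates to $m_j-m_{j-1}$. Moreover,*
$$1-m_j\le8p\,2^{-j}\sqrt{\eta/(1+\eta)}.$$

*Proof.* At stage $t$, the maps in the recursions for $F$ and $J$ differ by
$$
d\mapsto\tilde\Sigma_t^{-1}\tilde{\mathbb P}B_t\max_{a\in\tilde{\mathcal A}_{t+1}}\{B_{t+1}(a)-B_{t+1}(\tilde a_{t+1})\}^\top d .
$$
Its Lipschitz constant is at most the $t$th summand in the definition of $\eta$. Backward induction shows that $z\mapsto(F-J)(\tilde\Gamma^{1/2}z)$ is $\eta$-Lipschitz. With $\delta=\delta_j-\delta_{j+1}$, we can therefore write
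$$
F(x+\sqrt\delta\,\tilde\Gamma^{1/2}Z)=F(x)+\sqrt\delta J\tilde\Gamma^{1/2}Z+\rho,\qquad\|\rho\|\le\eta\sqrt\delta\,\|Z\| .
$$
Since $S_j\succeq S_0$, we have $\rho^\top S_j^{-1}\rho\le a_j^2\|Z\|^2$.

The inequality $\|y-\rho\|^2\ge\|y\|^2/(1+a)-\|\rho\|^2/a$ holds in every Euclidean norm. Applied in the norm defined by $S_j^{-1}$, it yields
$$
\phi(y-\rho;S_j)\le(1+a_j)^{p/2}\exp(a_j\|Z\|^2/2)\,\phi\big(y;(1+a_j)S_j\big).
$$
Multiplying the density of $Z$ by $\exp(a_j\|z\|^2/2)$ gives $(1-a_j)^{-p/2}$ times the $N(0,I/(1-a_j))$ density. Hence
$$
\mathbb E_Z\,\phi\big(y-F(x+\sqrt\delta\,\tilde\Gamma^{1/2}Z);S_j\big)\le\Big(\frac{1+a_j}{1-a_j}\Big)^{p/2}\phi\big(y-F(x);S_{j+1}\big).
$$
The factor on the right is $m_{j+1}/m_j$, so $k_{j+1}\ge0$. Nonnegativity of $k_0$ and the value of the integrals are immediate.

Finally, $a_i=(\sqrt3/2)\,2^{-i}\sqrt{\eta/(1+\eta)}$, and
$$1-m_j\le\frac p2\sum_{i\ge j}\Big(a_i+\frac{a_i}{1-a_i}\Big).$$
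Summing the geometric series gives the stated bound. ∎

*Proof of Theorem 4.2.* Part 4 follows from Lemma A.5.

The recursion shows that $S_j\to S$ uniformly on bounded sets of $(\eta,J\tilde\Gamma J^\top)$, and that $S$ is continuous in these arguments for $\eta\ge0$. The first block of $J$ is the identity, so
$$S\succeq J\tilde\Gamma J^\top\succeq\lambda_{\min}(\tilde\Gamma)I.$$
Thus $S$ and $S^{-1}$ are $O_P(1)$.

Let $h$ be 1-Lipschitz and bounded by one, and suppose $\beta^*\in\mathfrak B$. The map $x\mapsto\int h(y-F(\theta))k_j(y\mid x)\,dy$ is bounded by 2 and is $2\kappa^T$-Lipschitz. By Lemma 2.1, we may replace $x_j$ by $\theta+\sqrt{\delta_j}\,\tilde\Gamma^{1/2}Z$, with an error that is $o_P(1)$ uniformly in $h$.

The terms in (6) then telescope. Levels $0,\dots,l$ contribute
$$
m_l\,\mathbb E_{Z,Z'}\,h\big\{F(\theta+\sqrt{\delta_l}\,\tilde\Gamma^{1/2}Z)-F(\theta)+S_l^{1/2}Z'\big\}+o_P(1)
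$$
to the conditional mean of $h\{\sqrt n(\check\beta_1-\beta_1^*)\}$, where $Z'$ is an independent standard normal vector. The other levels contribute at most $8p2^{-l}$. Let $n\to\infty$ and then $l\to\infty$. Given the pilot, the law of $\sqrt n(\check\beta_1-\beta_1^*)$ is within $o_P(1)$ of $N(0,S)$ in bounded Lipschitz distance. Since $S$ is a function of the pilot, part 1 follows. The argument also applies along local alternatives.

Now fix $P$. When $\beta^*\in\mathfrak B$,
$$
\mathcal A_t^*\subset\tilde{\mathcal A}_t\subset\{a:B_t(a)^\top\beta_t^*\ge V_t(\beta_t^*)-4\bar B\lambda_n/\sqrt n\}.
$$
The $P$-probability that the outer two sets differ tends to zero. Thus $J$ and $\eta$ converge in probability to their population versions formed with $\mathcal A^*$. Consequently $S$ converges to a constant matrix. By contiguity it has the same limit along every local alternative, which proves part 2.

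If $P$ is regular, the limit of $\eta$ is zero. Then $m_0\to1$ and $S_0\to0$ in probability. At level zero, $\sqrt n\check\beta_1=F(x_0)+S_0^{1/2}Z'$, and $F(x_0)=\sqrt n\hat\beta_1$ whenever $\hat\beta\in\mathfrak B$. This proves part 3. ∎

*Proof of Theorem 4.3.* Write
$$\tau(t)=\sup_{\|\mu\|\le1}\limsup_n\Pr\nolimits_{P_{n,\mu}}(N>tn),$$
and suppose that $\tau(t)=o(t^{-1/2})$. Let $\hat u_n$ be $\sqrt n$ times the difference between the estimator and $c^\top\beta_1^*(P)$. Let $\nu$ be the limit law in the definition of regularity. By Lemma A.1,
$$
\mathbb E_{P_{n,\mu}}\Phi(\hat u_n)\to H(f(\mu)),\qquad H(u)=\int\Phi(u+y)\,\nu(dy).
$$
Here $H'(0)>0$ and $H''$ is bounded.

Apply Lemma A.2 to $\Phi(\hat u_n)1_{N\le n}$ and, for $j\ge1$, to $\Phi(\hat u_n)1_{4^{j-1}n<N\le4^jn}$. Along a diagonal subsequence we obtain limits
$$A_j(\mu)=\mathbb E\psi_j(\mu+2^{-j}\Lambda^{-1/2}Z),\qquad 0\le\psi_j\le1.$$
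On the unit ball they satisfy
$$
0\le A_j\le\tau(4^{j-1})\quad(j\ge1),\qquad\Big|H\circ f-\sum_{j\le l}A_j\Big|\le\tau(4^l).
$$

Differentiate the Gaussian density twice and use $1+\|z\|^2\le\sum_{i,\pm}\exp(\pm z_i)$. Because $\psi_j\ge0$, completing the square gives
$$
\|\nabla^2A_j(\mu)\|\le K4^j\sum_{i,\pm}A_j(\mu\pm2^{-j}\Lambda^{-1/2}\mathbf e_i),
$$
where $\mathbf e_i$ are the coordinate vectors. The right side is $o(2^j)$ uniformly on $\|\mu\|\le1/2$. Hence the Hessian of $\sum_{j\le l}A_j$ is $o(2^l)$ there.

Fix $\mu_1,\mu_2\in\mathbb R^p$ and put $s=2^{-l}$. The preceding bounds imply
$$
H\big(f(s\mu_1+s\mu_2)\big)-H\big(f(s\mu_1)\big)-H\big(f(s\mu_2)\big)+H(0)=s^2\,o(2^l)+O\big(\tau(4^l)\big)=o(s).
$$
By homogeneity, the left side equals
$$sH'(0)\{f(\mu_1+\mu_2)-f(\mu_1)-f(\mu_2)\}+O(s^2).$$
Thus $f$ is additive. Being continuous, it is linear, which is a contradiction. ∎
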